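# Frequency of Multiple Copies of Eigenvalues in Randomly Perturbed Lanczos Recurrences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A slightly perturbed Lanczos recurrence approximates some eigenvalues many times over and others hardly at all. Greenbaum asked in 1989 how often these copies are generated. The question is answered here for independent Gaussian perturbations of size $\epsilon$. Let $A$ be any real symmetric matrix of norm at most one. Surround each eigenvalue by an interval of radius $\epsilon$, and let $\nu(\lambda)$ be the mass that the equilibrium measure of the union gives to the interval about $\lambda$. Let $M\ge100$ bound the order of $A$ and the number of steps, and suppose that $(\log M)^2/\log(1/\epsilon)$ is small. It is shown that, for any initial vector, with probability at least $1-1/M$, every eigenvalue $\lambda$ at distance at least $\sqrt\epsilon$ from the other distinct eigenvalues has $k\nu(\lambda)$ copies after $k$ steps, up to an additive constant and a relative error of order $(\log M)^2/\log(1/\epsilon)$. Nothing is assumed about the spacing of the remaining eigenvalues. The main step is a deformation of the whole run that changes an eigencomponent of a Lanczos vector appreciably while scarcely changing the perturbations.

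## 1. INTRODUCTION

The Lanczos algorithm [10] approximates the eigenvalues of a symmetric matrix by those of a growing tridiagonal matrix, called Ritz values. In exact arithmetic it stops when each eigenvalue present in the initial vector has been found once. A slightly perturbed recurrence keeps going. It returns repeatedly to certain eigenvalues, and the steps spent on these "multiple copies" delay the approximation of the others. The way in which the steps are shared among the eigenvalues therefore governs the cost of running the algorithm without reorthogonalization.

Paige [13] related the loss of orthogonality that causes the copies to the convergence of Ritz values. Cullum and Willoughby [3] based a practical method on the observation that all distinct eigenvalues nevertheless appear in a long enough run; see also [11, 15]. Greenbaum [6] proved that a perturbed run produces the same tridiagonal matrix as an exact run on a larger matrix with eigenvalues in small intervals about the original ones. Chen [2] recently reduced the radius of the intervals to the size of the perturbations times a polynomial in the number of steps.

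In the last section of [6], Greenbaum posed the frequency of the copies as an open question. She estimated it in one example by balancing a product of two Chebyshev polynomials, and that heuristic is the starting point of this paper. The obstacle to a proof is that the backward theorems locate the support of a measure without controlling the weights inside each interval. Those weights depend on the run, and the frequencies depend on the weights. Experiments of Greenbaum and Strakoš [7] suggest that actual runs behave as if the intervals were well filled. Musco, Musco, and Sidford [12] raised a related question for linear systems. Potential theory has been applied to matrix iterations in [4] and to exact Ritz values in [9], and clusters of Ritz values, once formed, are studied in [8, 18]. We know of no published theorem that gives the frequency.

It is shown here that, for independent Gaussian perturbations of size $\epsilon$, the frequency of an eigenvalue is the equilibrium mass of its interval. The result holds with high probability for every symmetric matrix of norm at most one and every initial vector. The eigenvalue being counted must be separated from the others by $\sqrt\epsilon$, and $\log(1/\epsilon)$ must be large compared with the squared logarithm of the order and of the number of steps. The theorems concern this random model. They are not assertions about deterministic floating-point arithmetic.

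Section 2 recalls the exact algorithm. Section 3 defines the predicted frequencies and shows how to compute them. Section 4 states the theorems and outlines the proof. Sections 5 and 6 present the backward theorem and some notation, and Sections 7 and 8 contain the proof.

Throughout, $A$ is a real symmetric $N$-by-$N$ matrix, scaled so that $\|A\|\le1$. Superscripts on vectors and subscripts on scalars denote steps. The inner product $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors, and logarithms are natural. The letter $C$ denotes an absolute constant that may change from one occurrence to the next.

## 2. THE ALGORITHM AND ITS PROPERTIES IN EXACT ARITHMETIC

We write the recurrence in the form used in [6]. Given a unit vector $q^1$, set $q^0=0$ and $\beta_0=0$, and for $j=1,2,\ldots$ compute

$$
\begin{aligned}
\alpha_j&=\langle Aq^j-\beta_{j-1}q^{j-1},q^j\rangle,\\
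v^j&=Aq^j-\alpha_jq^j-\beta_{j-1}q^{j-1}-f^j,\\
\beta_j&=\|v^j\|,\qquad q^{j+1}=v^j/\beta_j .
\end{aligned}\tag{2.1}
$$

Exact arithmetic is the case $f^j=0$. Let $T_k$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\ldots,\alpha_k$ and off-diagonal $\beta_1,\ldots,\beta_{k-1}$. Its eigenvalues are the roots of

$$
p_k(z)=\frac{\det(zI-T_k)}{\beta_1\cdots\beta_k},\qquad p_0=1 .
$$

In exact arithmetic these polynomials are orthonormal for a measure on the eigenvalues of $A$. Their roots lie in the convex hull of the spectrum, and an open interval free of eigenvalues contains at most one root of each $p_k$.

We will use standard facts from potential theory [16]. Let $K$ be a finite union of nondegenerate compact intervals. Its *equilibrium measure* $\mu_K$ is the unique probability measure on $K$ that minimizes the energy

$$
I(\mu)=\iint\log\frac1{|x-t|}\,d\mu(x)\,d\mu(t).
$$

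Its *Green function*

$$
g_K(z)=I(\mu_K)+\int\log|z-t|\,d\mu_K(t)
$$

is continuous, zero on $K$, and positive and harmonic elsewhere. For an interval of radius $\rho$, the equilibrium measure is the arcsine distribution, with energy $\log(2/\rho)$. A compactly supported signed measure of total mass zero and finite energy has nonnegative energy.

For a fixed measure with positive density on $K$, the roots of the orthogonal polynomials are asymptotically distributed according to $\mu_K$ [17]. This suggests the answer to Greenbaum's question. It does not prove it, since the measure supplied by the backward theorem is discrete and depends on the run and on its length.

## 3. THE PERTURBED RECURRENCE AND THE EQUILIBRIUM MEASURE OF SMALL INTERVALS

Let $K_\rho$ be the set of real points within distance $\rho$ of an eigenvalue of $A$. For $0<\epsilon\le1/16$, write $\mu_\epsilon$ and $g_\epsilon$ for the equilibrium measure and Green function of $K_\epsilon$, and put

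$$
\ell=\log(1/\epsilon).
$$

An eigenvalue $\lambda$, of any multiplicity, will be called *isolated* if all other distinct eigenvalues are at distance at least $\sqrt\epsilon$ from it. For such an eigenvalue define

$$
\nu(\lambda)=\mu_\epsilon([\lambda-\epsilon,\lambda+\epsilon]),\qquad
n_k(\lambda)=\#\{\text{eigenvalues }\theta\text{ of }T_k:\ |\theta-\lambda|<\tfrac12\sqrt\epsilon\}.
$$

The aim is to show that $n_k(\lambda)\approx k\nu(\lambda)$. The next two propositions evaluate $\nu$ in common situations. They are not used in the main proof.

**PROPOSITION 1.** *If the distinct eigenvalues $\lambda_1,\ldots,\lambda_n$ are all isolated, then the linear system*

$$
\nu_i^*\log\frac2\epsilon+\sum_{l\ne i}\nu_l^*\log\frac1{|\lambda_i-\lambda_l|}=\gamma\quad(i=1,\ldots,n),\qquad\sum_i\nu_i^*=1\tag{3.1}
$$

*has a unique solution $(\nu^*,\gamma)$, and $|\nu_i^*-\nu(\lambda_i)|\le C\sqrt{n\epsilon}$.*

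*Proof.* Let $B$ be the matrix multiplying $\nu^*$ in the first $n$ equations. Unit masses spread uniformly on circles of radius $\sqrt\epsilon/2$ about the $\lambda_i$ have mutual energies $B_{il}$ and self-energies $B_{ii}-\ell/2$. Hence $x^TBx\ge(\ell/2)\|x\|^2$ whenever $\sum x_i=0$, which gives unique solvability.

Integrating $g_\epsilon=0$ against the arcsine distribution on the $i$th interval gives $(B\nu)_i=I(\mu_\epsilon)+O(\sqrt\epsilon)$. Now take $x=\nu-\nu^*$. ∎

The example in [6] has eigenvalues $1,\ldots,9,200$ and intervals of radius $10^{-8}$. The weights in (3.1) are unchanged by a common scaling, and the weight of the eigenvalue $200$ is about $0.21$. This means one copy every $4.8$ steps, where [6] estimates one every four to seven. The example only illustrates the formula, since the constants below are not evaluated.

**PROPOSITION 2.** *Fix an interval $[a,b]$ and finitely many points outside it, all in $[-1,1]$. Let $\epsilon\to0$. Suppose the spectrum consists of those points and a subset of $[a,b]$ that comes within $h$ of every point of $[a,b]$, where $h\ell\to0$. Then each outlying eigenvalue satisfies*

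$$
\ell\,\nu(\lambda)\longrightarrow\operatorname{arccosh}\frac{|2\lambda-a-b|}{b-a}.
$$

*Proof.* We may enlarge $h$ so that $h\ge\ell^{-2}$. Take a bounded probability density on $[a,b]$, and cut $[a,b]$ into equal cells of length between $8h$ and $16h$. Move the mass of each cell to the arcsine distribution on the interval about an eigenvalue within $h$ of its midpoint. The self-energies total $O(h\ell)$, and the sum of the mutual energies tends to the energy of the density by dominated convergence. Hence $\limsup I(\mu_\epsilon)\le\log(4/(b-a))$.

Bounded energy forces the masses of the outlying intervals to tend to zero. By lower semicontinuity of the energy and uniqueness of its minimizer, $\mu_\epsilon$ tends weakly to $\mu_{[a,b]}$, and the energies converge. Integrating $g_\epsilon=0$ against the arcsine distribution on the interval about $\lambda$ now gives $\nu(\lambda)\log(2/\epsilon)\to g_{[a,b]}(\lambda)$, which is the stated limit. ∎

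Smallness of the perturbations cannot by itself imply a frequency law. If $q^1$ and all the $f^j$ are orthogonal to the eigenspace of an isolated eigenvalue $\lambda$, the run takes place in the complementary subspace, and the theorem of Section 5 gives $n_k(\lambda)\le1$. Some nondegeneracy must be assumed.

## 4. MAIN THEOREMS AND OUTLINE OF PROOF

The following assumptions are in force from here on. The unit vector $q^1$ is arbitrary but fixed. The vectors $f^j$ are independent and Gaussian, with mean zero and covariance $(\epsilon^2/N)I$. Thus $\|f^j\|^2$ has mean $\epsilon^2$, and all $\beta_j$ are positive almost surely. Finally, $M\ge\max\{N,100\}$ is an integer, $L=\log M$, and

$$
L^2\le c\,\ell,\tag{4.1}
$$

where $c>0$ is a sufficiently small absolute constant.

**THEOREM 1.** *Under these assumptions, with probability at least $1-1/M$, every isolated eigenvalue $\lambda$ satisfies*

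$$
|n_k(\lambda)-k\nu(\lambda)|\le C+C\,\frac{L^2}{\ell}\,k\nu(\lambda),\qquad 1\le k<M .\tag{4.2}
$$

*All but at most two of the Ritz values counted by $n_k(\lambda)$ lie within $M^C\epsilon$ of $\lambda$.*

Apart from the additive constant, the error in (4.2) is relative to the frequency of the eigenvalue in question. The theorem therefore applies to rarely copied interior eigenvalues as well as to outliers. The frequencies depend neither on the multiplicities nor on the initial vector. In particular, on the same event, an isolated eigenvalue is approximated to within $M^C\epsilon$ at every step with $C/\nu(\lambda)\le k<M$, even if $q^1$ is orthogonal to its eigenspace.

Theorem 1 follows from a statement about the polynomials that requires no separation at all.

**THEOREM 2.** *Under the same assumptions, with probability at least $1-1/M$,*

$$
\bigl|\log|p_k(z)|-kg_\epsilon(z)\bigr|\le C\ell+C\,\frac{L^2}{\ell}\,kg_\epsilon(z)
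$$

*for all $1\le k<M$ and all $z$ with $|\operatorname{Im}z|\ge\epsilon^{3/4}$.*

The equilibrium measure is characterized by two properties: it lives on the intervals, and its potential is constant there. The backward theorem gives the first property, approximately, for the Ritz values. For the second, the main task is to show that $p_k$ cannot become very large near an eigenvalue without producing copies of it.

If the polynomials are large near $\lambda$, the recurrence amplifies perturbations along the corresponding eigenvector, and this component should reappear in the Lanczos vectors. But the coefficients of the recurrence depend on those same perturbations, and they might cancel the amplified terms. The next theorem excludes this. Choose in advance one unit eigenvector for each distinct eigenvalue.

**THEOREM 3.** *There are absolute constants $C_1,C_2$ such that, under the same assumptions and with $\eta=M^{C_1}\epsilon$, the following event has probability at least $1-1/M$. For all $1\le j<M$ we have $\|f^j\|\le M\epsilon$. Moreover, for every eigenvalue $\lambda$, with chosen eigenvector $e$ and $z=\lambda+i\eta$, and for all $1\le j<M$,*

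$$
|\langle e,q^{j+1}\rangle|\ge\frac{M^{-C_2}\,|p_j(z)|}{\bigl(\eta^{-2}+\sum_{t=0}^{j-1}|p_t(z)|^2\bigr)^{1/2}}
\qquad\text{whenever }|p_j(z)|\ge M .\tag{4.3}
$$

To prove this, we construct a flow on the space of runs. It moves $\langle e,q^{j+1}\rangle$ away from zero and adjusts all the vectors and coefficients so that the perturbations hardly change. Each run violating (4.3) is thereby matched with many runs that are almost equally likely and do not violate it. This is the only probabilistic step. Theorems 1 and 2 hold on the event of Theorem 3.

We write $O^*(X)$ for a quantity of norm at most $M^CX$. By (4.1), each of the finitely many powers of $M$ that occur below may be assumed less than $\epsilon^{-1/8}$.

## 5. THE BACKWARD THEOREM OF GREENBAUM AND CHEN

Call a run of $j<M$ steps *regular* if $\beta_t>0$ and $\|f^t\|<2M\epsilon$ for $t\le j$. In (2.1), the vector $v^t+f^t$ is the projection of $Aq^t-\beta_{t-1}q^{t-1}$ orthogonal to $q^t$. A regular run therefore satisfies

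$$
d_t:=\langle q^t,v^t\rangle=-\langle q^t,f^t\rangle=O^*(\epsilon),\qquad|\alpha_t|\le2,\qquad\beta_t\le2t .\tag{5.1}
$$

We put $d_0=0$.

**THEOREM (Greenbaum [6], Chen [2]).** *The coefficients of a regular run of $j$ steps are those of an exact run on a symmetric matrix with eigenvalues in $K_{\delta_0}$, where $\delta_0=M^C\epsilon$. Hence, for $k\le j$, the eigenvalues of $T_k$ lie in the convex hull of $K_{\delta_0}$, and each gap of $K_{\delta_0}$ contains at most one of them.*

The error model in [2] differs slightly from (2.1), so we include Chen's argument, which iterates a construction of Paige [14].

*Proof.* Let $Q=(q^1,\ldots,q^{j+1})$, and write $Q^TQ=I+U+U^T$ with $U$ strictly upper triangular. Let $T$ be $T_j$ bordered by $\beta_j$ and a zero diagonal entry. Call a matrix *negligible* if its first $j$ columns are $O^*(\epsilon)$. This property survives multiplication on the left by a matrix of norm $O^*(1)$, and on the right by an upper triangular matrix of norm $O^*(1)$.

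The matrix $AQ-QT$ is negligible. So is $TU-UT$: it is upper triangular, and for $s<t\le j$ its $(s,t)$ entry is $\langle q^s,f^t\rangle-\langle f^s,q^t\rangle$, while for $t\le j$ its $(t,t)$ entry is $d_{t-1}-d_t$.

The strictly upper triangular matrix $S=I-(I+U)^{-1}$ satisfies

$$
(I-S)^TQ^TQ(I-S)=I-S^TS,\qquad TS-ST=(I-S)(TU-UT)(I-S).
$$

Thus $\|S\|\le1$, and $TS-ST$ is negligible. Stack the blocks $Q(I-S)S^a$, $a=0,\ldots,j$, to form a matrix $W$. The first identity telescopes to give $W^TW=I$. With $\hat A=I_{j+1}\otimes A$, the matrix $\hat AW-WT$ is negligible.

Let $R$ and $W_j$ consist of the first $j$ columns of $\hat AW-WT$ and of $W$. Since $W_j^TR$ is symmetric, so is

$$
\bar A=\hat A-RW_j^T-W_jR^T+W_j(W_j^TR)W_j^T .
$$

It differs from $\hat A$ by $O^*(\epsilon)$, and $\bar AW$ agrees with $WT$ in the first $j$ columns. The last assertion follows from Section 2. ∎

## 6. NOTATION AND ELEMENTARY IDENTITIES

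For a sequence $b_1,b_2,\ldots$ of scalars or vectors, and a scalar sequence $x$, put

$$
(\mathcal Tb)_t=\beta_tb_{t+1}+\alpha_tb_t+\beta_{t-1}b_{t-1},\qquad
[x,b]_t=\sum_{s<t}x_sb_s+\tfrac12x_tb_t .
$$

Terms with index zero vanish. The recurrence reads $\mathcal Tq=Aq-f$. Summation by parts gives

$$
\sum_{s\le t}\bigl(x_s(\mathcal Tb)_s-(\mathcal Tx)_sb_s\bigr)=\beta_t(x_tb_{t+1}-x_{t+1}b_t).\tag{6.1}
$$

Suppose that $\mathcal Tx=\lambda x+r$ and $\mathcal Tb=Bb-h$, where $B$ is a fixed matrix or scalar. Averaging (6.1) for $t$ and $t-1$ gives

$$
\begin{aligned}
(B-\lambda)[x,b]_t={}&\tfrac12\beta_t(x_tb_{t+1}-x_{t+1}b_t)+\tfrac12\beta_{t-1}(x_{t-1}b_t-x_tb_{t-1})\\
&+[r,b]_t+[x,h]_t .
\end{aligned}\tag{6.2}
$$

We also have the product rule

$$
\begin{aligned}
\bigl(\mathcal T(a\cdot[x,b])\bigr)_t={}&(\mathcal Ta)_t\cdot[x,b]_t+\tfrac12\beta_ta_{t+1}\cdot(x_tb_t+x_{t+1}b_{t+1})\\
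&-\tfrac12\beta_{t-1}a_{t-1}\cdot(x_{t-1}b_{t-1}+x_tb_t),
\end{aligned}\tag{6.3}
$$

where the dot is a termwise scalar multiple or inner product.

For $\operatorname{Im}z>0$ put

$$
\psi_t=p_{t-1}(z),\qquad H_t=\Bigl(\sum_{s\le t}|\psi_s|^2\Bigr)^{1/2}.
$$

Then $\psi_1=1$ and $\mathcal T\psi=z\psi$. Since $\|(T_t-z)^{-1}\|\le1/\operatorname{Im}z$,

$$
|\beta_t\psi_{t+1}|\ge H_t\operatorname{Im}z\ge\operatorname{Im}z .\tag{6.4}
$$

**LEMMA 1.** *If a scalar sequence satisfies $((\mathcal T-z)a)_t=h_t$ for $t\le j$, then*

$$
\left|\frac{a_{j+1}}{\psi_{j+1}}-a_1\right|\le\frac2{\operatorname{Im}z}\sum_{t\le j}\frac{\|(h_1,\ldots,h_t)\|}{H_t}.
$$

*Proof.* Put $\rho_t=a_t/\psi_t$. The sequence $a-\rho_{t+1}\psi$ vanishes at $t+1$, so $T_t-z$ maps its first $t$ entries to $(h_1,\ldots,h_t)$. These entries therefore have norm at most $\|(h_1,\ldots,h_t)\|/\operatorname{Im}z$. The same bound holds for the first $t$ entries of $a-\rho_t\psi$, the last of which is zero. Subtracting bounds $|\rho_{t+1}-\rho_t|H_t$, and summing over $t$ gives the result. ∎

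## 7. PROOF THAT THE POLYNOMIALS CANNOT GROW NEAR AN EIGENVALUE WITHOUT PRODUCING COPIES

Given a scalar sequence $x$ and a number $\lambda$, define

$$
r=(\mathcal T-\lambda)x,\qquad
\kappa_t=\sum_{s\le t}(|r_s|+\epsilon|x_s|),\qquad
\hat x_t=\langle q^t,[x,q]_t\rangle .
$$

If the Lanczos vectors were orthogonal, $\hat x$ would be $x/2$. The following lemma, a form of Paige's commutator relation [13], takes the place of orthogonality.

**LEMMA 2.** *In a regular run of $j$ steps, $((\mathcal T-\lambda)\hat x)_t=O^*(\kappa_t)$ for $t\le j$, for any complex $x$ and $\lambda$. Consequently there is an absolute constant $C_0$ such that*

$$
\left|\frac{\hat\psi_{j+1}}{\psi_{j+1}}-\frac12\right|\le\frac{M^{C_0}\epsilon}{\operatorname{Im}z}.\tag{7.1}
$$

*Proof.* Take $a=b=q$, $B=A$, and $h=f$ in (6.2) and (6.3). The terms $\beta_tx_{t+1}$ and $\beta_{t-1}x_{t-1}$ cancel, leaving

$$
((\mathcal T-\lambda)\hat x)_t=x_t(d_t-d_{t-1})-\langle f^t,[x,q]_t\rangle+\langle q^t,[r,q]_t+[x,f]_t\rangle=O^*(\kappa_t).
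$$

For $x=\psi$ and $\lambda=z$ we have $\kappa_t=O^*(\epsilon H_t)$ and $\hat\psi_1=\frac12$. Apply Lemma 1. ∎

Set $C_1=C_0+1$ and $\eta=M^{C_1}\epsilon$. For the rest of this section, $\lambda$ is an eigenvalue with unit eigenvector $e$, and $z=\lambda+i\eta$. The right side of (7.1) is then $1/M$. Put

$$
u_t=\langle e,q^t\rangle,\qquad\phi_t=\langle e,f^t\rangle,\qquad\text{so that}\quad(\mathcal T-\lambda)u=-\phi .
$$

All quantities in the first $j$ steps, including the perturbations, are functions of $v^1,\ldots,v^j$. Given a real sequence $x$ with $x_1=0$, put $Y^t=\sum_{s\le t}x_sq^s$. Let a dot over a quantity denote its derivative in the direction

$$
\dot v^t=\langle Y^t,v^t\rangle e-\langle e,v^t\rangle Y^t-\tfrac12u_tx_t\,v^t+\tfrac12\beta_tx_{t+1}\,e,\qquad t\le j .\tag{7.2}
$$

The induced change in the coefficients is related to the double commutation formulas for Jacobi matrices [5]. What matters here is that its effect can be estimated without global orthogonality and without dividing by a difference of eigenvalues.

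**LEMMA 3.** *In a regular run of $j$ steps,*

$$
\dot f^t=O^*(\kappa_t)\quad(t\le j),\qquad
\dot\psi_t+u_t[x,\psi]_t=O^*(\kappa_j|\psi_t|/\eta)\quad(t\le j+1).
$$

*Proof.* The first two terms of (7.2) apply a skew-symmetric matrix to $v^t$. Direct differentiation of $\beta_t=\|v^t\|$, $q^{t+1}=v^t/\beta_t$, and $d_t=\langle q^t,v^t\rangle$ gives

$$
\begin{aligned}
\dot\beta_t&=\tfrac12\beta_t(u_{t+1}x_{t+1}-u_tx_t),\\
\dot q^t&=\hat x_te-u_t[x,q]_t,\\
\dot d_t&=\tfrac12\beta_t(u_tx_{t+1}-u_{t+1}x_t).
\end{aligned}\tag{7.3}
$$

The second formula holds also for $t=1$, because $x_1=0$. By (6.1),

$$
\dot d_t=\tfrac12\sum_{s\le t}(u_sr_s+x_s\phi_s)=O^*(\kappa_t).
$$

If $\mathcal Tb=Bb-h$, then (6.2) and (6.3) give

$$
\begin{aligned}
\bigl((\mathcal T-B)(u[x,b])\bigr)_t={}&\dot\beta_tb_{t+1}+\gamma_tb_t+\dot\beta_{t-1}b_{t-1}\\
&-u_t\bigl([r,b]_t+[x,h]_t\bigr)-\phi_t[x,b]_t,
\end{aligned}\tag{7.4}
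$$

where

$$
\gamma_t=\tfrac12\beta_t(u_tx_{t+1}+u_{t+1}x_t)-\tfrac12\beta_{t-1}(u_{t-1}x_t+u_tx_{t-1}).
$$

Differentiate $f=Aq-\mathcal Tq$. Use Lemma 2 for the term $\hat xe$ of $\dot q$, and use (7.4) with $b=q$ for the other term. The terms containing $\dot\beta$ cancel, and

$$
\dot f^t=(\gamma_t-\dot\alpha_t)q^t+O^*(\kappa_t).
$$

On the other hand, differentiating $d_t=-\langle q^t,f^t\rangle$ gives

$$
\langle q^t,\dot f^t\rangle=-\dot d_t-\langle\dot q^t,f^t\rangle=O^*(\kappa_t).
$$

Hence both $\gamma_t-\dot\alpha_t$ and $\dot f^t$ are $O^*(\kappa_t)$.

Finally, differentiate $\mathcal T\psi=z\psi$ and add (7.4) with $b=\psi$, $B=z$, and $h=0$. This gives

$$
\bigl((\mathcal T-z)(\dot\psi+u[x,\psi])\bigr)_t=(\gamma_t-\dot\alpha_t)\psi_t-u_t[r,\psi]_t-\phi_t[x,\psi]_t=O^*(\kappa_tH_t).
$$

The sequence $\dot\psi+u[x,\psi]$ vanishes at $t=1$, so Lemma 1 completes the proof. ∎

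We now prove Theorem 3. Showing that a random variable is not concentrated by means of a transformation that nearly preserves the measure is a familiar device; see, for example, [1].

*Proof of Theorem 3.* Fix $\lambda$, $j<M$, and $\zeta\in\{1,-1,i,-i\}$. Regard the first $j$ steps as a point $(v^1,\ldots,v^j)$ of

$$
\Omega=(\mathbb R^N\setminus\{0\})^{j-1}\times\mathbb R^N .
$$

Each $f^t$ equals $-v^t$ plus a smooth function of $v^1,\ldots,v^{t-1}$. The probability density on $\Omega$ is therefore

$$
\rho=\text{const}\cdot\exp\Bigl(-\frac N{2\epsilon^2}\sum_{t\le j}\|f^t\|^2\Bigr).
$$

Define

$$
H=(\eta^{-2}+H_j^2)^{1/2},\qquad
\chi=\beta_j\psi_{j+1}=(z-\alpha_j)\psi_j-\beta_{j-1}\psi_{j-1},\qquad
Z=\frac{H\langle e,v^j\rangle}{|\chi|}.
$$

Both $H$ and $\chi$ are smooth functions of $v^1,\ldots,v^{j-1}$, and $\chi\ne0$ by (6.4). Statement (4.3) says that $|Z|\ge M^{-C_2}$ whenever $\|v^j\|\le|\chi|/M$.

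*Step 1: the flow.* Let $V$ be the vector field (7.2) with

$$
x_1=0,\qquad x_t=\operatorname{Re}(\zeta\psi_t)/H\quad(2\le t\le j+1).
$$

The term $x_{j+1}$ enters only through $\beta_jx_{j+1}=\operatorname{Re}(\zeta\chi)/H$, so $V$ is smooth on $\Omega$. We have $|x_t|\le1$ for $t\le j$. The equations for $t<j$ do not involve $v^j$ and satisfy $\|\dot v^t\|\le(2M+1)\|v^t\|$, while the last equation is affine in $v^j$. Thus $V$ generates a group of diffeomorphisms of $\Omega$.

The $t$th block of $HV$ is affine in $v^t$, with coefficients depending only on earlier vectors. Its linear part has trace $-\frac N2u_tHx_t$. Therefore

$$
\operatorname{div}V=-\frac N2\sum_{t\le j}u_tx_t-\frac{\dot H}H .\tag{7.5}
$$

*Step 2: estimates along the flow.* Let $\Omega'$ be the open set on which

$$
\|f^t\|<2M\epsilon\ \ (t\le j),\qquad\|v^j\|<\frac{2|\chi|}M,\qquad\operatorname{Re}(\zeta\chi)>\frac{|\chi|}2,\qquad|Z|<1 .
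$$

We work at points of $\Omega'$ with $v^j\ne0$. The resulting bounds extend to all of $\Omega'$ by continuity.

We have $(\mathcal T-\lambda)\psi=i\eta\psi$. Replacing the first entry by zero changes $r$ by $O^*(1/H)$, and $1/H\le\eta$. Hence $\kappa_j=O^*(\eta)=O^*(\epsilon)$. Lemma 3 gives $\dot f^t=O^*(\epsilon)$ and $\dot\psi_t=O^*(H)$ for $t\le j$, so that $\dot H=O^*(H)$.

Next, combine Lemma 3 at $t=j+1$ with the formula for $\dot\beta_j$ in (7.3). The terms containing $x_{j+1}$ cancel, and

$$
\dot\chi=-\langle e,v^j\rangle\sum_{t\le j}x_t\psi_t+O^*(|\chi|)=O^*(|\chi|),
$$

because $|Z|<1$. From (7.2) we also have $\dot v^j=O^*(|\chi|)$ and

$$
\langle e,\dot v^j\rangle=\beta_j\hat x_{j+1}+O^*(|\langle e,v^j\rangle|),\qquad
H\beta_j\hat x_{j+1}=\operatorname{Re}\bigl(\zeta(\beta_j\hat\psi_{j+1}-\langle v^j,q^1\rangle)\bigr).
$$

By (7.1), the last expression differs from $\frac12\operatorname{Re}(\zeta\chi)$ by at most $3|\chi|/M$.

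It follows that there is an absolute constant $b$ with these two properties on $\Omega'$. First, $\operatorname{div}V$ and the derivatives of $f^t/\epsilon$, $v^j/\chi$, $\chi/|\chi|$, and $\log\rho$ all have norm at most $M^b$. Second,

$$
\left|\dot Z-\frac{\operatorname{Re}(\zeta\chi)}{2|\chi|}\right|\le\frac3M+M^b|Z| .\tag{7.6}
$$

*Step 3: disjoint images.* Put $\sigma=M^{-b-2}$ and $s=M^{-5}\sigma$. Let $\mathcal B$ be the set on which

$$
\|f^t\|\le M\epsilon\ \ (t\le j),\qquad\|v^j\|\le\frac{|\chi|}M,\qquad\operatorname{Re}(\zeta\chi)\ge\frac23|\chi|,\qquad|Z|\le s .
$$

By Step 2, a trajectory starting in $\mathcal B$ remains in $\Omega'$ for time $\sigma$. During that time $|Z|\le2\sigma$, and (7.6) gives $\frac15\le\dot Z\le1$. The trajectory is therefore outside $\mathcal B$ at all times between $11s$ and $\sigma$.

By the group property, the images of $\mathcal B$ at those times $0,11s,22s,\ldots$ that do not exceed $\sigma$ are pairwise disjoint. By the change of variables formula, each has probability at least $\exp(-2M^b\sigma)\Pr(\mathcal B)\ge\frac12\Pr(\mathcal B)$. Hence

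$$
\Pr(\mathcal B)\le22s/\sigma=22M^{-5}.
$$

There are at most $4M^2$ choices of $(\lambda,j,\zeta)$, so the union of the sets $\mathcal B$ has probability at most $M^{-2}$. By Markov's inequality, the probability that $\|f^j\|>M\epsilon$ for some $j<M$ is at most $(M-1)/M^2$. For every $\chi$, one of the four values of $\zeta$ satisfies $\operatorname{Re}(\zeta\chi)\ge\frac23|\chi|$. The theorem follows with $C_2=b+7$. ∎

The next lemma converts (4.3) into a count of Ritz values.

**LEMMA 4.** *There is $\delta_1=M^C\epsilon$ such that, on the event of Theorem 3, every eigenvalue $\lambda$ and every $1\le k<M$ satisfy*

$$
\log|p_k(\lambda+i\eta)|\le\ell+CL(m+1),
$$

*where $m$ is the number of eigenvalues of $T_k$ within $\delta_1$ of $\lambda$.*

*Proof.* Put $E=M^{C_2+1}$, $D=4ME$, and $\Theta_1=1/\eta\ge M$. Let $t_a$ be the first index with $|\psi_{t_a}|\ge\Theta_a$, and put $\Theta_{a+1}=D|\psi_{t_a}|$. Let $t_1<\cdots<t_n$ be those of these indices that do not exceed $k+1$.

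For $j=t_a-1$, the denominator in (4.3) is at most $M\Theta_a$. Thus $|\psi_{t_a}|\le E|u_{t_a}|\Theta_a$. Since $|u_t|\le1$, this implies

$$
|u_{t_a}|\ge1/E,\qquad|p_k(z)|<\Theta_{n+1}\le(DE)^n/\eta .
$$

It remains to show that $m\ge n-1$.

Define $w^a\in\mathbb C^k$ to have entries $u_t-u_{t_a}\psi_t/\psi_{t_a}$ for $t<t_a$, and zero thereafter. In the rows $t<t_a$, the entries of $(T_k-\lambda)w^a$ are

$$
-\phi_t-i\eta u_{t_a}\psi_t/\psi_{t_a}=O^*(\eta).
$$

In row $t_a$, if that row is present, (6.1) shows that the entry is

$$
\frac{\beta_{t_a-1}(u_{t_a-1}\psi_{t_a}-u_{t_a}\psi_{t_a-1})}{\psi_{t_a}}
=\sum_{t<t_a}(i\eta u_t+\phi_t)\frac{\psi_t}{\psi_{t_a}}=O^*(\eta).
$$

The remaining entries vanish. Hence $(T_k-\lambda)w^a=O^*(\eta)$.

Consider the matrix with columns $w^{a+1}-w^a$, $a=1,\ldots,n-1$. Its rows $t_1,\ldots,t_{n-1}$ form the matrix $\operatorname{diag}(u_{t_a})$ plus a matrix with entries at most $2/D$ in modulus. Its smallest singular value is therefore at least $1/E-2M/D=1/(2E)$.

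The columns thus span a space of dimension $n-1$ on which $(T_k-\lambda)w=O^*(\eta\|w\|)$. The minimax principle, applied to $(T_k-\lambda)^2$, gives $m\ge n-1$. ∎

## 8. PROOF THAT THE COPIES FOLLOW THE EQUILIBRIUM MEASURE

Fix $\delta=M^C\epsilon$ at least as large as $\delta_0$, $\delta_1$, $\eta$, and $4M\epsilon$. By (4.1), $\delta\le\epsilon^{7/8}$. Fix $1\le k<M$, and put

$$
K=K_{2\delta}\subset[-2,2],\qquad g=g_K,\qquad y_1=\epsilon^{3/4},\qquad\tau=\ell/k .
$$

Let $\omega_z$ be the harmonic measure on $K$ as seen from $z$, so that $\omega_\infty=\mu_K$. The Green function of the complement of $K$ with pole at $z$ is

$$
G(\xi,z)=-\log|\xi-z|+\int\log|\xi-t|\,d\omega_z(t)+g(z),\tag{8.1}
$$

and it is symmetric in its two arguments.

For a probability measure $\mu$ on $[-2,2]$, call any function $w(z)=\int\log|z-t|\,d\mu(t)+\text{const}$ a *potential* of $\mu$. The quantity

$$
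s_\mu(x,y)=y\,\partial_yw(x+iy)=\int\frac{y^2\,d\mu(t)}{(x-t)^2+y^2}
$$

is nondecreasing in $y$. Hence, for $0<y<y'$,

$$
s_\mu(x,y)\log\frac{y'}y\le w(x+iy')-w(x+iy)\le s_\mu(x,y')\log\frac{y'}y .\tag{8.2}
$$

The error in Lemma 4 is largest at the most frequently copied eigenvalues. The following estimate prevents it from overwhelming the count at a rarely copied one.

**LEMMA 5.** *If $\operatorname{Im}z\ge y_1$, then*

$$
\int g(x+iy_1)\,d\omega_z(x)\le CL\,(g(z)+\tau).
$$

*Proof.* Write $G=G(\cdot,z)$, and let $P_y$ denote convolution with the Poisson kernel of the upper half plane. At height $y<y_1$ we have $\partial_yg=\pi P_y\omega_\infty$ and, by (8.1), $\partial_yG\ge\pi P_y\omega_z$. Since $g=0$ on $K$ and $P_{2y}=P_yP_y$,

$$
\int g(x+iy_1)\,d\omega_z(x)=2\pi\int_0^{y_1/2}\!\!\int_{\mathbb R}(P_y\omega_\infty)(P_y\omega_z)\,dx\,dy
\le y_1+\frac2\pi\iint_{\mathcal R}|\nabla g|\,|\nabla G| .
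$$

Here $\mathcal R=[-3,3]\times(0,y_1/2)$, and the term $y_1\le\tau$ covers the range $|x|>3$.

Because $K$ contains an interval of radius $\epsilon$, we have $g\le C\ell$ on $\mathcal R$. Exchanging the arguments in (8.1) gives $G(\xi,z)\le\log(1+6/|\xi-z|)+g(\xi)\le C\ell$ there as well.

For almost every $t>0$, the Riesz measure of the superharmonic function $\min(g,t)$ is the probability measure $|\nabla g|\,ds/2\pi$ on the level set $\{g=t\}$. Consequently

$$
\int_{g=t}(G+\tau)|\nabla g|\,ds=2\pi\bigl(\min(g(z),t)+\tau\bigr).
$$

The coarea formula now gives

$$
\iint_{\mathcal R}\frac{G+\tau}{g+\tau}|\nabla g|^2\le2\pi(g(z)+\tau)\int_0^{C\ell}\frac{dt}{t+\tau}\le CL\,(g(z)+\tau).
$$

The same bound holds with $g$ and $G$ exchanged on the left, since $G(\infty,z)=g(z)$. The Cauchy–Schwarz inequality completes the proof. ∎

**LEMMA 6.** *Let $w$ be a potential of a probability measure $\mu$ on $K_\delta$. Suppose that $w\ge0$ for $\operatorname{Im}z\ge\delta/2$, and that every eigenvalue $\lambda$ satisfies*

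$$
w(\lambda+i\delta)\le C\bigl(L\,s_\mu(\lambda,\delta)+\tau\bigr).\tag{8.3}
$$

*Then*

$$
|w(z)-g(z)|\le C\,\frac{L^2}\ell\,g(z)+C\tau\qquad\text{for }\operatorname{Im}z\ge y_1 .
$$

*Proof.* Let $\bar w(z)$ be the average of $w(z+a)$ over $-\delta\le a\le\delta$. It is a continuous potential of a probability measure on $K$. Thus $\bar w-g$ is harmonic off $K$, including at infinity, and

$$
\bar w(z)-g(z)=\int\bar w\,d\omega_z .
$$

For $\operatorname{Im}z\ge y_1$ we have $|\bar w(z)-w(z)|\le\delta/y_1\le\tau$.

For real $t$, the average of $\log|t+a|$ differs from $\log|t+i\delta|$ by at most $C\delta^2/(t^2+\delta^2)$. Hence, for real $x$,

$$
|\bar w(x)-w(x+i\delta)|\le Cs_\mu(x,\delta).
$$

Let $x\in K$ be within $2\delta$ of the eigenvalue $\lambda$. Harnack's inequality gives $w(x+i\delta)\le Cw(\lambda+i\delta)$, and comparison of the kernels gives $s_\mu(\lambda,\delta)\le Cs_\mu(x,\delta)$. By (8.3), and then by (8.2) with $\log(y_1/\delta)\ge\ell/8$,

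$$
|\bar w(x)|\le C\bigl(L\,s_\mu(x,\delta)+\tau\bigr)\le C\,\frac L\ell\,w(x+iy_1)+C\tau .
$$

Let $\Lambda$ be the supremum of $w/(g+\tau)$ over $\operatorname{Im}z\ge y_1$. It is finite, because $w-g$ is bounded there. Integrating the last inequality against $\omega_z$ and applying Lemma 5 gives

$$
|w(z)-g(z)|\le C\Lambda\,\frac{L^2}\ell\,(g(z)+\tau)+C\tau .
$$

In particular $\Lambda\le C+C\Lambda L^2/\ell$. If $c$ in (4.1) is small enough, then $\Lambda\le2C$, and the lemma follows. ∎

*Proof of Theorem 2.* We apply Lemma 6 twice.

First take $w=g_\epsilon$. In the upper half plane this function is the Poisson integral of its boundary values, which vanish within $\epsilon$ of any eigenvalue $\lambda$. For $|t-\lambda|\ge\epsilon$, the Poisson kernel at $\lambda+i\epsilon/2$ is at most $\frac45$ of the kernel at $\lambda+i\epsilon$. Thus $g_\epsilon(\lambda+i\epsilon/2)\le\frac45g_\epsilon(\lambda+i\epsilon)$. Together with (8.2), this gives

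$$
g_\epsilon(\lambda+iy)\le\Bigl(4+\log\frac y\epsilon\Bigr)s_{\mu_\epsilon}(\lambda,y),\qquad y\ge\epsilon .\tag{8.4}
$$

The case $y=\delta$ is (8.3), so Lemma 6 applies to $g_\epsilon$.

Next, work on the event of Theorem 3. Move every root of $p_k$ that lies in a gap of $K_\delta$ to the left end of that gap. Call the resulting polynomial $\tilde p_k$, keeping the leading coefficient. By Section 5, all its roots lie in $K_\delta$, and the roots have been moved along disjoint subintervals of $[-2,2]$. Hence

$$
\bigl|\log|\tilde p_k(z)|-\log|p_k(z)|\bigr|\le\int_{-2}^2\frac{dt}{|t-z|}\le2\ell,\qquad\operatorname{Im}z\ge\delta/2 .\tag{8.5}
$$

Let $\mu$ and $\mu^0$ give mass $1/k$ to each root of $\tilde p_k$ and $p_k$, respectively. Put

$$
w=\frac1k\bigl(\log|\tilde p_k|+3\ell\bigr).
$$

For $\operatorname{Im}z\ge\delta/2$, (5.1) and (6.4) give $|p_k(z)|\ge\delta/(4M)\ge\epsilon$. Thus $w\ge0$ there.

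The number $m$ in Lemma 4 is at most $2ks_{\mu^0}(\lambda,\delta)$. That lemma, followed by (8.2) between the heights $\eta$ and $\delta$, gives

$$
\log|p_k(\lambda+i\delta)|\le C\ell+CLk\,s_{\mu^0}(\lambda,\delta).
$$

The kernel defining $s_\mu$ has total variation $2$, so $ks_{\mu^0}\le ks_\mu+2$. With (8.5), this proves (8.3) for $w$.

Both $g_\epsilon$ and $k^{-1}\log|p_k|$ therefore differ from $g$ by at most $C(L^2/\ell)g+C\tau$ when $\operatorname{Im}z\ge y_1$. For small $c$, the first of these facts gives $g\le2g_\epsilon+C\tau$. The theorem follows in the upper half plane, and by conjugation in the lower. ∎

*Proof of Theorem 1.* Let $\lambda$ be isolated. By Section 5, at most two Ritz values $\theta$ satisfy $\delta<|\theta-\lambda|<\frac12\sqrt\epsilon$. This is the last assertion of the theorem.

Put $y_2=\epsilon^{2/3}$ and

$$
F(t)=\log\frac{|\lambda+iy_2-t|}{|\lambda+iy_1-t|}.
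$$

For all real $t$ we have $0\le F(t)\le\ell/12$. Moreover, $F(t)\ge\ell/12-1/M$ if $|t-\lambda|\le\delta$, and $F(t)\le1/M$ if $|t-\lambda|\ge\frac12\sqrt\epsilon$. Summing $F$ over the Ritz values, and integrating it against $k\mu_\epsilon$, gives

$$
\begin{aligned}
\log|p_k(\lambda+iy_2)|-\log|p_k(\lambda+iy_1)|&=\frac\ell{12}\,n_k(\lambda)+O(\ell),\\
kg_\epsilon(\lambda+iy_2)-kg_\epsilon(\lambda+iy_1)&=\frac\ell{12}\,k\nu(\lambda)+O(1).
\end{aligned}
$$

By (8.4),

$$
g_\epsilon(\lambda+iy_1)\le g_\epsilon(\lambda+iy_2)\le\ell\,\bigl(\nu(\lambda)+1/M\bigr).
$$

Theorem 2 therefore shows that the two left sides above differ by at most $C\ell+CL^2k\nu(\lambda)$. Dividing by $\ell/12$ gives (4.2). ∎

## 9. CONCLUSIONS AND FURTHER REMARKS

Greenbaum's theorem says that a perturbed Lanczos recurrence sees each eigenvalue as a small interval. Under the assumptions of Section 4, the results here say how it divides its steps among the isolated intervals: in proportion to the charges they would carry as parts of a single conductor. Up to the errors in (4.2), the number of copies can be predicted from the spectrum and $\epsilon$ alone. When all eigenvalues are isolated, the prediction requires only the linear system (3.1).

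Theorem 1 and Proposition 2 give a simple rule for an outlier. Rescale so that the dense part of the spectrum fills $[-1,1]$ and the outlier lies at $x$. Then, over a run producing many copies, one appears on average about every

$$
\frac{\log(1/\epsilon)}{\operatorname{arccosh}|x|}
$$

steps. In this regime, doubling the number of accurate digits halves the frequency.

The Gaussian distribution entered only through the bound on $\|f^j\|$ and the derivative of $\log\rho$ in the proof of Theorem 3. The same proof applies to independent perturbations with mean square norm at most $\epsilon^2$ and smooth positive densities whose logarithms have gradient at most $M^3/\epsilon$ on the ball of radius $2M\epsilon$. Such perturbations need not be isotropic or unbiased.

Several limitations remain. The constants have not been evaluated, and (4.1) is an asymptotic condition that is not claimed to hold at standard precisions. It also limits the number of steps to about $\exp\sqrt{c\ell}$, so the frequencies in longer runs are not determined. Finally, actual rounding errors are discrete and correlated. The example at the end of Section 3 shows that the law cannot hold for all small perturbations, and it would be useful to know whether it holds for stochastic rounding.
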